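\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}~}

\title{Avoidance Couplings Can Almost Fill the Complete Graph:\\ a Construction via Abstraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many random walkers can share a complete graph without ever meeting? In an \emph{avoidance coupling}, $k$ walkers take turns to move on $K_n$ and never collide, yet each one, observed alone, performs a simple random walk. Angel, Holroyd, Martin, Wilson and Winkler asked whether $k/n$ can tend to one. Known constructions reach $k\approx n/4$ for general $n$ and $k\approx n/2$ for special $n$. We answer the question affirmatively by coupling $n-O((n\log n)^{2/3})$ walkers, with or without loops. As a consequence, $k$ Bernoulli sequences can avoid each other with success probability $(1-o(1))/k$, which is asymptotically optimal. The construction resembles a scheme from Convex Reinforcement Learning. We choose an occupancy measure for a small abstract process, lift it along an MDP homomorphism, and show that the convex program which makes each walker's law exact has a solution close to the lifted policy.
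\end{abstract}

\section{Introduction}
A coupling of random walks is usually built to make the walks meet. Angel et al.~\cite{angel} introduced couplings with the opposite purpose. Several walkers move on a graph in a fixed cyclic order, no walker may step on an occupied vertex, and the path of each walker must have exactly the law of a simple random walk.

As an example, take a fleet of mobile sensors serving $n$ measurement stations, each of which holds one sensor at a time. Every sensor is meant to visit the stations in random order, so that its log can be analysed on its own. If the fleet is large, a sensor finds almost all stations occupied when its turn comes. Its log must show no trace of this.

Let $\kappa(n)$ be the largest number of walkers that can be coupled in this way on $K_n$. Angel et al.\ proved that $\kappa(n)=\Omega(n/\log n)$, and that $\kappa(n)\ge(n-1)/2$ when $n-1\ge4$ is a power of two. Feldheim~\cite{feldheim} obtained $\lceil n/4\rceil$ for general $n$. In the other direction, Bates and Sauermann~\cite{bs} proved $\kappa(n)\le\lceil n-\log n\rceil$. We know of no later improvement. These bounds leave open a question from~\cite{angel}:
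\begin{center}
\emph{Can the walkers occupy all but a vanishing fraction of the vertices?}
\end{center}

Our approach has a parallel in work of De Santi et al.~\cite{desanti} on a single sensor exploring a symmetric environment. They pose exploration as a convex problem over occupancy measures and observe that its gradient is constant on classes of equivalent states. Planning can then be done in a small abstract MDP and lifted back. Our abstraction acts on the vertices. First, we give each vertex a time-varying \emph{role} that says who may stand on it (Sec.~\ref{sec:setting}). We then choose an abstract occupancy for the roles and lift it (Sec.~\ref{sec:convex}). The new obstacle is that a walker's own history breaks the symmetry, while its law has to be exactly right at all times. We show that gradient invariance survives approximately, with an error that does not grow with the length of the history (Sec.~\ref{sec:alg}). A small reserve of vertices absorbs this error (Sec.~\ref{sec:analysis}).

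Our contributions are:
\begin{itemize}
\item A lifted process of vertex roles that mixes even when the paths of a few vertices are revealed (Sec.~\ref{sec:convex}).
\item A near-invariance property that holds after every possible history and yields exact random-walk marginals (Sec.~\ref{sec:alg}).
\item The bound $\kappa(n)\ge n-O((n\log n)^{2/3})$, so that $\kappa(n)/n\to1$, together with its analogues for the looped graph and for Bernoulli sequences (Sec.~\ref{sec:analysis}).
\end{itemize}

\section{Background and Notation}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural.

\subsection{Random Walks and Avoidance}
\mypar{Simple Random Walks} On $K_n$, the walk starts at a uniform vertex and moves at each step to a uniform vertex other than the current one. On the looped graph $K_n^*$, its positions are i.i.d.\ uniform on $[n]$.

\begin{definition}[Avoidance Coupling~\cite{angel}]\label{def:ac}
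An avoidance coupling of $k$ walkers is a process $(X_t(i))_{t\ge1,\,i\in[k]}$ such that $(X_t(i))_{t\ge1}$ is a simple random walk for each $i$, and almost surely
\begin{equation}\label{eq:avoid}
X_t(i)\ne X_t(j)\quad\text{and}\quad X_{t+1}(i)\ne X_t(j)\qquad\text{for all }t\ge1\text{ and }i<j.
\end{equation}
\end{definition}
The second condition reflects the order of play: when walker $i$ moves in round $t+1$, walker $j$ has not yet moved. The joint process need not be Markovian.

\subsection{MDP Homomorphisms and Rounding}
\mypar{Homomorphisms and Lifting} We only need controlled processes with deterministic transitions. A homomorphism~\cite{rb} consists of a surjection $\psi$ from states to abstract states and, for each state $z$, a surjection $\phi_z$ from its actions to those of $\psi(z)$. If an action leads from $z$ to $z'$, its image must lead from $\psi(z)$ to $\psi(z')$. An abstract policy is \emph{lifted} by drawing an abstract action and playing a uniform element of its preimage under $\phi_z$.

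\mypar{Rounding} Let $k\le n$, and let $p$ be a nonnegative $k\times n$ matrix with row sums equal to $1$ and column sums at most $1$. Then there is a random injection $\sigma:[k]\to[n]$ with $\PR(\sigma(i)=x)=p(i,x)$. Indeed, appending $n-k$ equal rows makes $p$ doubly stochastic, and by the Birkhoff--von Neumann theorem~\cite{birkhoff} such a matrix is a convex combination of permutation matrices.

\section{Problem Setting}\label{sec:setting}
We divide the walkers into $B$ \emph{teams} of consecutive indices, so that team $1$ moves first and team $B$ moves last. In each round, every vertex has a role in
\[
\mathcal Z=\{1,\dots,B\}\cup\{\open,\idle\}.
\]
A vertex with role $b$ is reserved for team $b$. An open vertex may be used by any walker, and an idle vertex by none. Between rounds, the \emph{legal} role transitions are
\[
b\to b+1\ \ (1\le b<B),\qquad u\to\idle\ \ (u\in\mathcal Z),\qquad \idle\to u\ \ (u\in\mathcal Z).
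\]
We denote the assignment of roles in round $t$ by $z_t:[n]\to\mathcal Z$.

\begin{proposition}[Roles Prevent Collisions]\label{prop:roles}
Suppose that all role transitions are legal, that $i\mapsto X_t(i)$ is injective for every $t$, and that $z_t(X_t(i))\in\{b,\open\}$ whenever $i$ belongs to team $b$. Then \eqref{eq:avoid} holds.
\end{proposition}

The proof is in Appendix~\ref{app:34}. The proposition separates two tasks. The roles must be hard for a single walker to predict, with few vertices open or idle. The walkers must then be placed on permitted vertices with the correct marginal laws.

\section{From Avoidance to Convex Optimization}\label{sec:convex}
Throughout, we use the parameters
\begin{gather*}
\ell=\lceil\log n\rceil,\qquad B=\Big\lfloor\tfrac1{26}(n/\ell^2)^{1/3}\Big\rfloor,\qquad g=\Big\lfloor\frac{n}{B(B+5)}\Big\rfloor,\qquad a=Bg,\\
L=40B\ell,\qquad K=25,\qquad J=4K\ell,\qquad r=LJ,\qquad \gamma=r/a.
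\end{gather*}
Here $a$ is the number of vertices reserved for one team, and $L$ is the time needed to forget the role of a vertex. We assume $B\ge12$, since the main theorem is otherwise vacuous. Appendix~\ref{app:34} checks that
\begin{equation}\label{eq:params}
(B+5)a\le n\le(B+6)a,\qquad 3KL\le r\le g/2,\qquad \gamma\le\frac1{2B}\le\frac1{24}.
\end{equation}

Consider the controlled process whose states are role assignments and whose actions are legal next assignments. Permutations of the vertices are symmetries of this process, and they induce a homomorphism. The state map $\psi(z)$ counts the vertices in each role. The action map $\phi_z(z')$ is the matrix that counts the vertices moving from each role $u$ to each role $v$.

We keep the abstract state fixed at
\[
\nu(1)=\dots=\nu(B)=\nu(\open)=a,\qquad \nu(\idle)=n-(B+1)a\in[4a,5a]
\]
by always playing the following abstract action $N$, whose unlisted entries are zero.
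\begin{center}\textbf{Abstract Occupancy}\end{center}
\vspace{-1em}
\begin{equation}\label{eq:flow}
\begin{gathered}
N(b,b+1)=a-g,\qquad N(b,\idle)=N(\idle,b+1)=g\qquad(1\le b<B),\\
N(B,\idle)=N(\idle,1)=N(\open,\idle)=N(\idle,\open)=a,\\
N(\idle,\idle)=\nu(\idle)-3a+g.
\end{gathered}
\end{equation}
The row sums and the column sums of $N$ both equal $\nu$. Thus $N/n$ is a stationary occupancy measure on the legal transitions, and it gives mass $O(1/B)$ to the roles $\open$ and $\idle$.

The \emph{role process} $(z_s)_{s\ge1-L}$ is the lift of this policy. It starts from a uniform assignment with counts $\nu$, and $z_{s+1}$ is uniform on $\phi_{z_s}^{-1}(N)$. It does not depend on the walkers. Revealing the paths of a few vertices leaves the symmetry among the others intact, which gives the following estimate (proof in Apx.~\ref{app:34}).

\begin{lemma}[Mixing with Revealed Vertices]\label{lem:mix}
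Let $t\ge1$, let $T\subset[n]$ have at most $r$ elements, and let $x\notin T$. Let $\mathcal G_T$ be the $\sigma$-field generated by $(z_s)_{s\le t-L}$ and $(z_s(y))_{y\in T,\,s\le t}$. Then, almost surely,
\begin{enumerate}
\item[(i)] $(1-2\gamma)\frac an\le\PR(z_t(x)=b\mid\mathcal G_T)\le(1+2\gamma)\frac an$ for every $b\in[B]$;
\item[(ii)] $\PR\big(z_t(x)=\open\mid\mathcal G_T,(z_s(x))_{s\le t-2}\big)\ge\frac{a}{20n}$.
\end{enumerate}
\end{lemma}

\subsection{Exact Marginals via a Convex Objective}
Fix a team $b$, which we suppress in the notation. A walker could simply choose a uniform vertex with role $b$, but this would distort the frequency of quick returns. We use the open vertices for such returns, and we reweight all choices.

A \emph{history} is a sequence $h=(x_1,\dots,x_{t-1})$ of vertices in which consecutive entries differ. Its prefixes are $h_s=(x_1,\dots,x_{s-1})$. The possible next positions form the set $V_h=[n]\setminus\{x_{t-1}\}$, with $V_h=[n]$ if $h$ is empty. A vertex is \emph{recent} if it equals $x_s$ for some $s>t-L$, and \emph{stale} otherwise. Put
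\[
\rho_h(x)=\open\ \text{ if $x$ is recent},\qquad \rho_h(x)=b\ \text{ if $x$ is stale}.
\]
Let $\mathcal W_h$ be the box of weight vectors $w\in[0,K]^n$ that vanish outside $V_h$ and satisfy $1\le w(x)\le1+4/B$ at every stale $x$. For $w\in\mathcal W_h$, define the policy
\begin{equation}\label{eq:policy}
\pi_{h,w}(x\mid z)=\frac{w(x)\,\ind\{z(x)=\rho_h(x)\}}{W_{h,w}(z)},\qquad W_{h,w}(z)=\sum_{y\in[n]}w(y)\,\ind\{z(y)=\rho_h(y)\}.
\end{equation}
Fewer than $L$ vertices are recent. Hence every assignment $z$ with counts $\nu$ satisfies
\begin{equation}\label{eq:W}
W_{h,w}(z)\ge a-L\ge a-g\ge a/2.
\end{equation}

Suppose that weights $w_s\in\mathcal W_{h_s}$ have been chosen for $1\le s<t$. Given the roles, the likelihood of $h$ is
\[
\Lambda_h=\prod_{s=1}^{t-1}\pi_{h_s,w_s}(x_s\mid z_s).
\]
When $\E\Lambda_h>0$, we write $\E_h[Y]=\E[\Lambda_hY]/\E\Lambda_h$ for the posterior expectation. We choose the next weights $w=e^\theta$, with $\theta\in\mathbb R^{V_h}$, by minimizing a convex function.
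\begin{center}\textbf{Calibration Objective}\end{center}
\vspace{-1em}
\begin{equation}\label{eq:obj}
\mathcal L_h(\theta)=\E_h\big[\log W_{h,e^\theta}(z_t)\big]-\frac1{|V_h|}\sum_{x\in V_h}\theta_x .
\end{equation}
Its gradient is
\begin{equation}\label{eq:grad}
\frac{\partial\mathcal L_h}{\partial\theta_x}=w(x)\,m_w(x)-\frac1{|V_h|},\qquad m_w(x)=\E_h\left[\frac{\ind\{z_t(x)=\rho_h(x)\}}{W_{h,w}(z_t)}\right].
\end{equation}
The product $w(x)m_w(x)$ is the probability of moving to $x$ given $h$. The gradient therefore vanishes exactly when the next step is that of a simple random walk.

\section{Lift and Calibrate (LAC)}\label{sec:alg}
A team can nearly fill its $a$ vertices if its members spread their probability almost evenly over them. We therefore want a minimizer of \eqref{eq:obj} that lies in $\mathcal W_h$. This would be easy if the stale vertices were exchangeable given $h$. They are not, because each past move reveals something about all vertices through the normalizer $W$. The next result shows that they still behave almost like one equivalence class, however long or unlikely the history is.

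\begin{proposition}[Near-Invariance of the Gradient]\label{prop:inv}
Suppose that $w_s\in\mathcal W_{h_s}$ for all $1\le s<t$, that $\E\Lambda_h>0$, and that $w\in\mathcal W_h$. Put $\overline m=\frac an\E_h[1/W_{h,w}(z_t)]$. Then
\begin{align*}
(1-3\gamma)\,\overline m\le m_w(x)&\le(1+4\gamma)\,\overline m&&\text{for every stale }x,\\
m_w(x)&\ge\tfrac1{20}(1-\gamma)\,\overline m&&\text{for every recent }x\in V_h.
\end{align*}
\end{proposition}

The proof (Apx.~\ref{app:5}) expands each of the last $L$ normalizers in a geometric series. Up to a small relative error, their product becomes a nonnegative combination of events that each involve few vertices, and Lemma~\ref{lem:mix} applies to every term. A fixed-point argument then gives the weights.

\begin{proposition}[Calibrated Weights]\label{prop:weights}
For each team one can choose $w_h\in\mathcal W_h$, for all histories $h$, so that every history of length $t\ge1$ satisfies
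\[
\E\Lambda_h=\frac1{n(n-1)^{t-1}}.
\]
\end{proposition}

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: Lift and Calibrate (LAC)}
\begin{enumerate}
\item Form $B$ teams of $a-5g$ walkers each. Fix the weights of Proposition~\ref{prop:weights}.
\item Sample the role process $(z_s)_{s\ge1-L}$ by lifting the abstract action \eqref{eq:flow}.
\item For $t=1,2,\dots$:
\begin{enumerate}
\item For each walker $i$, with its own team and history $h$, set $p_t(i,x)=\pi_{h,w_h}(x\mid z_t)$.
\item Using fresh randomness, draw an injection $i\mapsto X_t(i)$ with marginals $p_t$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

The last step must be possible on every run, since a coupling may never fail.

\begin{proposition}[Capacity]\label{prop:cap}
In every round of LAC, the matrix $p_t$ has row sums equal to $1$ and column sums at most $1$.
\end{proposition}

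\section{Theoretical Analysis}\label{sec:analysis}
We can now state the main result.

\begin{theorem}[Almost Full Avoidance Coupling]\label{thm:main}
For all integers $n\ge2$ and $k\ge1$ with
\[
k\le n-312\,\big(n\lceil\log n\rceil\big)^{2/3},
\]
there is an avoidance coupling of $k$ walkers on $K_n$, and also one on $K_n^*$. Both can be taken stationary in time. In particular, $\kappa(n)/n\to1$.
\end{theorem}

We outline the argument here and give it in full in Appendix~\ref{app:6}.

\medskip\noindent\textbf{Step 1.} By Proposition~\ref{prop:cap}, LAC can always draw its next injection. By Proposition~\ref{prop:roles}, no collision occurs.

\medskip\noindent\textbf{Step 2.} Given the roles, the conditional law of a walker's move depends only on its own history. Proposition~\ref{prop:weights} then identifies its path as a simple random walk.

\medskip\noindent\textbf{Step 3.} At most $6a$ vertices are open or idle, and each team leaves $5g$ vertices spare. The total loss is at most $11a\le11n/B$.

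\subsection{Avoidance of Bernoulli Sequences}
Angel et al.\ also posed a one-site version of the problem. Let $p^*(k)$ be the supremum of all $p$ for which $k$ sequences $(\xi_t(i))_{t\ge1}$, each i.i.d.\ Bernoulli$(p)$, can be coupled so that
\[
\xi_t(i)\xi_t(j)=\xi_{t+1}(i)\xi_t(j)=0\qquad\text{for all }t\text{ and }i<j.
\]
The trivial bound $p^*(k)\le1/k$ turns out to be asymptotically sharp.

\begin{corollary}[Bernoulli Avoidance]\label{cor:bern}
As $k\to\infty$, we have $1-O\big(k^{-1/3}(\log k)^{2/3}\big)\le k\,p^*(k)\le1$.
\end{corollary}

\section{Related Works}
The construction draws on three lines of work.

\mypar{Avoidance Couplings} Angel et al.~\cite{angel} combine algebraic constructions for special $n$ with operations that build larger couplings from smaller ones. Many of their couplings are Markovian. Feldheim~\cite{feldheim} proved that $\kappa$ is monotone, which extends the linear lower bound to all $n$. The upper bound of Bates and Sauermann~\cite{bs} studies the sequence of visitors to a single vertex. That viewpoint goes back to~\cite{angel}, and our roles are a constructive use of it. The passages from $K_n$ to $K_n^*$ and from $K_n^*$ to Bernoulli sequences also come from~\cite{angel}. Bates and Podder~\cite{bp} treat two walkers on other graphs.

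\mypar{MDP Homomorphisms and Convex RL} Homomorphisms and policy lifting are due to Ravindran and Barto~\cite{rb}. De Santi et al.~\cite{desanti} brought them to convex objectives of the occupancy measure through an exact invariance of the gradient. Proposition~\ref{prop:inv} plays that part here, in a setting where conditioning has destroyed the exact symmetry. Our scheme resembles theirs, but our proofs use none of their theorems. Describing an exchangeable population by its counts is standard in mean-field control.

\mypar{Matrix Scaling} Reweighting a conditional law to match a prescribed marginal is the scaling problem of Sinkhorn~\cite{sinkhorn}, and \eqref{eq:obj} is its usual convex potential. Menon~\cite{menon} proved the existence of scalings by a fixed-point argument. What we add is a bound on the scaling factors that is preserved over infinitely many rounds.

\section{Conclusions}
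We close with two limitations of the result.

\mypar{The Number of Empty Vertices} Together with~\cite{bs}, Theorem~\ref{thm:main} places $n-\kappa(n)$ between order $\log n$ and order $(n\log n)^{2/3}$. We do not determine the true order. Our exponent comes from the requirement $r\le g/2$, and we have not optimized the constants.

\mypar{Memory} LAC uses hidden roles and weights that depend on a walker's whole history. We do not claim that the weights can be computed efficiently. We also leave open whether Markovian couplings can reach density one.

\medskip
For general couplings, the density question is settled: the walkers can occupy a $1-o(1)$ fraction of the complete graph while each of them performs an exact simple random walk.

\appendix
\section{List of Symbols}
\begin{tabular}{ll}
$B$, $a$ & number of teams; number of vertices reserved for one team\\
$g=a/B$ & smallest positive entry of $N$\\
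$z_t$, $\nu$, $N$ & role assignment; role counts; abstract action\\
$L$ & length of the window that defines recent vertices\\
$K$ & upper bound on all weights\\
$J$ & number of terms kept in each geometric series\\
$r=LJ$, $\gamma=r/a$ & number of revealed vertices; resulting relative error\\
$V_h$, $\rho_h$ & possible next positions; role in which each may be entered\\
$\mathcal W_h$, $W_{h,w}$ & box of admissible weights; normalizer of the policy\\
$\Lambda_h$ & likelihood of the history $h$ given the roles
\end{tabular}

\section{Proofs for Sections \ref{sec:setting} and \ref{sec:convex}}\label{app:34}

\begin{proof}[Proof of Proposition~\ref{prop:roles}]
The first condition in \eqref{eq:avoid} is injectivity. For the second, suppose $X_{t+1}(i)=X_t(j)=x$. Then neither $z_t(x)$ nor $z_{t+1}(x)$ is $\idle$. The only legal transitions that avoid $\idle$ have the form $b\to b+1$. So $j$ belongs to some team $b$ and $i$ belongs to team $b+1$, which gives $i>j$.
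\end{proof}

\begin{proof}[Verification of \eqref{eq:params}]
By the choice of $B$, we have $n\ge26^3B^3\ell^2=17576\,B^3\ell^2$. Since $B\ge12$,
\[
g\ge\frac{12}{17}\cdot\frac n{B^2}-1\ge\frac n{2B^2}\ge8000\,B\ell^2=2r.
\]
Hence $\gamma\le g/(2a)=1/(2B)$. Also $r=4K\ell L\ge3KL$. Finally, the definition of $g$ gives
\[
(B+5)a\le n<(B+5)a+B(B+5),
\]
and $B(B+5)\le Bg=a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
\emph{The conditional process.} Every assignment with counts $\nu$ has the same number of successors under $N$. So, given $(z_s)_{s\le t-L}$, the sequence $(z_s)_{t-L<s\le t}$ is uniform among all continuations whose transition counts equal $N$ at each step.

Now condition also on the paths of the vertices in $T$. Let $\nu_s(u)$ be the number of vertices outside $T$ with role $u$ at time $s$. Let $N_s(u,v)$ be the number of them that move from $u$ to $v$ between times $s$ and $s+1$. These numbers are obtained from $\nu$ and $N$ by subtracting the contribution of $T$, so they are determined by $\mathcal G_T$.

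The continuation outside $T$ is uniform among those with transition counts $N_s$ for $t-L\le s<t$. The number of choices at step $s$ is
\[
\prod_u\frac{\nu_s(u)!}{\prod_vN_s(u,v)!},
\]
whatever the current assignment is. Each step is therefore uniform among these choices, given the earlier steps. By symmetry among the vertices with the same role, the role of $x$ is a Markov chain with kernels
\[
P_s(u,v)=N_s(u,v)/\nu_s(u).
\]
The probability vectors $\mu_s=\nu_s/(n-|T|)$ satisfy $\mu_sP_s=\mu_{s+1}$.

\emph{Bounds on the kernels.} Every positive entry of $N$ is at least $g\ge2|T|$. Thus $N_s\ge N/2$ entrywise, while $\nu_s\le\nu$. Using \eqref{eq:flow}, $N(\idle,\idle)\ge a$ and $\nu(\idle)\le5a$, we get for all $u,v\in\mathcal Z$
\begin{equation}\label{eq:minor}
P_s(u,\idle)\ge\frac1{2B},\qquad P_s(\idle,v)\ge\frac1{10B},\qquad P_s(\idle,\open)\ge\frac1{10}.
\end{equation}

\emph{Part (ii).} By \eqref{eq:minor}, from any role at time $t-2$, the vertex $x$ becomes idle and then open with probability at least $1/(20B)$. Since $n\ge Ba$, this is at least $a/(20n)$.

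\emph{Part (i).} By \eqref{eq:minor}, every entry of $P_sP_{s+1}$ is at least $1/(20B^2)$. There are more than $B$ roles, so the rows of this matrix share a common part of mass at least $1/(20B)$. Each pair of steps therefore contracts total variation distance by a factor $1-1/(20B)$ (Doeblin's argument). Compare the chain started from $z_{t-L}(x)$ with the chain started from $\mu_{t-L}$. After $L/2=20B\ell$ pairs of steps,
\[
\big|\PR(z_t(x)=b\mid\mathcal G_T)-\mu_t(b)\big|\le e^{-\ell}\le\frac1n.
\]
Moreover,
\[
\frac{a-r}n\le\mu_t(b)\le\frac a{n-r}\le\frac{a+r}n,
\]
where the last step uses $a+r\le n$. The probability thus differs from $a/n$ by at most $(r+1)/n\le2\gamma a/n$.
\end{proof}

\section{Proofs for Section \ref{sec:alg}}\label{app:5}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
Fix $x\in V_h$. Write $h_t=h$, $w_t=w$, $\rho_s=\rho_{h_s}$ and $W_s=W_{h_s,w_s}(z_s)$. Let
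\[
F=\Lambda_h/W_t,\qquad A=\{z_t(x)=\rho_t(x)\}.
\]
Then $\E F>0$, and
\begin{equation}\label{eq:ratio}
\frac{m_w(x)}{\overline m}=\frac na\cdot\frac{\E[F\,\ind_A]}{\E F}.
\end{equation}
Let $I=\{s\ge1:t-L<s\le t\}$, so that $|I|\le L$. By \eqref{eq:policy},
\begin{equation}\label{eq:F}
F=F_0\prod_{s\in I,\ s<t}\ind\{z_s(x_s)=\rho_s(x_s)\}\prod_{s\in I}\frac1{W_s}.
\end{equation}
Here $F_0\ge0$ collects the factors from rounds $s\le t-L$ and the constants $w_s(x_s)$. It is a function of $(z_s)_{s\le t-L}$.

\emph{Replacing the normalizers by polynomials.} For $s\in I$, $y\in[n]$ and $u\in\mathcal Z$, put
\[
d_s(y,u)=K\,\ind\{u\in\{b,\open\}\}-w_s(y)\,\ind\{u=\rho_s(y)\}.
\]
These are deterministic numbers in $[0,K]$, because $\rho_s(y)\in\{b,\open\}$ and $0\le w_s(y)\le K$. Exactly $2a$ vertices have role $b$ or $\open$, so $\sum_yd_s(y,z_s(y))=2Ka-W_s$. Leaving out the vertex $x$, define
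\[
D_s=\frac1{2Ka}\sum_{y\ne x}d_s(y,z_s(y)),\qquad Q_s=\frac1{2Ka}\sum_{j=0}^{J-1}D_s^{\,j}.
\]
Then
\[
W_s\le2Ka(1-D_s)\le W_s+K.
\]
With \eqref{eq:W}, this gives $0\le D_s\le1-1/(4K)$, and hence $D_s^J\le e^{-\ell}\le1/n$. Summing the geometric series,
\[
1\ \ge\ W_sQ_s=\frac{W_s\,(1-D_s^J)}{2Ka(1-D_s)}\ \ge\ \Big(1-\frac1n\Big)\frac{W_s}{W_s+K}\ \ge\ 1-\frac1n-\frac{2K}a\ \ge\ 1-\frac{3K}a.
\]
Let $\widetilde F$ be the right-hand side of \eqref{eq:F} with each $1/W_s$ replaced by $Q_s$. Since $3KL/a\le\gamma$, every realization of the roles satisfies
\begin{equation}\label{eq:sandwich}
(1-\gamma)F\le\widetilde F\le F.
\end{equation}

\emph{Expanding.} Each $D_s$ is a linear combination, with nonnegative deterministic coefficients, of indicators $\ind\{z_s(y)=u\}$ with $y\ne x$. Multiplying out, $\widetilde F$ is a finite sum of terms
\[
Y\cdot\prod_{s\in I,\ s<t,\ x_s=x}\ind\{z_s(x)=\rho_s(x)\}.
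\]
In each term, $Y$ is a nonnegative constant times $F_0$ times a product of indicators. These indicators concern the roles, at times in $I$, of a deterministic set $T$ of vertices that does not contain $x$. Each $s\in I$ contributes at most $J-1$ vertices through $Q_s$, and at most one more through $x_s$. Thus $|T|\le LJ=r$, and $Y$ is nonnegative and $\mathcal G_T$-measurable.

\emph{Stale vertices.} If $x$ is stale, then $x_s\ne x$ for all $s\in I$ with $s<t$, so each term equals $Y$. Here $A=\{z_t(x)=b\}$. Applying Lemma~\ref{lem:mix}(i) to each term and summing,
\[
(1-2\gamma)\frac an\,\E\widetilde F\le\E[\widetilde F\,\ind_A]\le(1+2\gamma)\frac an\,\E\widetilde F.
\]
By \eqref{eq:ratio} and \eqref{eq:sandwich},
\[
1-3\gamma\le(1-\gamma)(1-2\gamma)\le\frac{m_w(x)}{\overline m}\le\frac{1+2\gamma}{1-\gamma}\le1+4\gamma.
\]

\emph{Recent vertices.} If $x$ is recent, then $A=\{z_t(x)=\open\}$. Since $x\ne x_{t-1}$, each term constrains the role of $x$ only at times $s\le t-2$. Applying Lemma~\ref{lem:mix}(ii) to each term and using \eqref{eq:sandwich},
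\[
\E[F\,\ind_A]\ge\E[\widetilde F\,\ind_A]\ge\frac a{20n}\,\E\widetilde F\ge\frac{(1-\gamma)a}{20n}\,\E F.
\]
The claim follows from \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
We use induction on the length of the history. The empty history has $\Lambda_h=1$. Let $h$ have length $t-1$, suppose that admissible weights have been chosen for all shorter histories, and suppose that $\E\Lambda_h>0$.

For $w\in\mathcal W_h$, define
\[
\Psi(w)(x)=\frac{\max_{y\text{ stale}}m_w(y)}{m_w(x)}\quad(x\in V_h),\qquad \Psi(w)(x)=0\quad(x\notin V_h).
\]
The denominators are positive by Proposition~\ref{prop:inv}. Each $m_w(x)$ is continuous in $w$ by \eqref{eq:W}, so $\Psi$ is continuous. Recall that $\gamma\le1/24$. For stale $x$, Proposition~\ref{prop:inv} gives
\[
1\le\Psi(w)(x)\le\frac{1+4\gamma}{1-3\gamma}\le1+8\gamma\le1+\frac4B.
\]
For recent $x\in V_h$, it gives
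\[
0<\Psi(w)(x)\le\frac{20(1+4\gamma)}{1-\gamma}\le\frac{560}{23}<K.
\]
Thus $\Psi$ maps the nonempty compact convex set $\mathcal W_h$ into itself. By Brouwer's theorem it has a fixed point, which we take as $w_h$.

At the fixed point, $w_h(x)m_{w_h}(x)$ has the same value for all $x\in V_h$. These products equal $\E_h[\pi_{h,w_h}(x\mid z_t)]$, so they sum to $1$. Each of them is therefore $1/|V_h|$; equivalently, $\log w_h$ minimizes \eqref{eq:obj}. For every $x\in V_h$, the extended history $(h,x)$ then satisfies
\[
\E\Lambda_{(h,x)}=\E\Lambda_h/|V_h|>0.
\]
Since $|V_h|=n$ for the empty history and $|V_h|=n-1$ otherwise, this completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
We use induction on the round, so we may assume that all earlier rounds produced injections. Each walker's past is a history, because its weights vanish at its current position. The row sums equal $1$ by \eqref{eq:policy}. For the column of a vertex $x$, there are three cases.

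If $z_t(x)=\idle$, the column is zero.

If $z_t(x)=b\in[B]$, only walkers of team $b$ for whom $x$ is stale contribute. By \eqref{eq:W} and $a/B=g$, the column sum is at most
\[
(a-5g)\,\frac{1+4/B}{a-g}\le\frac{a-5g+4g}{a-g}=1.
\]

If $z_t(x)=\open$, only walkers for whom $x$ is recent contribute. At most one walker stood on $x$ in each earlier round, so there are fewer than $L$ such walkers over all teams. By \eqref{eq:W} and \eqref{eq:params}, the column sum is at most $2KL/a\le\gamma<1$.
\end{proof}

\section{Proofs for Section \ref{sec:analysis}}\label{app:6}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $B<12$, then $(n/\ell^2)^{1/3}<312$. This means $n<312(n\ell)^{2/3}$, and there is nothing to prove. Assume $B\ge12$ and run LAC.

\emph{Avoidance.} By Proposition~\ref{prop:cap} and the Birkhoff--von Neumann theorem, every round can be carried out. By \eqref{eq:policy}, a walker of team $b$ only uses vertices with role $b$ or $\open$. All transitions in \eqref{eq:flow} are legal, so Proposition~\ref{prop:roles} gives \eqref{eq:avoid}.

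\emph{Marginals.} Fix a walker $i$. Conditionally on the whole role process and on the earlier moves of all walkers, $X_t(i)$ has law $\pi_{h,w_h}(\cdot\mid z_t)$, where $h$ is the history of $i$. This law does not involve the other walkers. It is therefore also the conditional law given only the roles and the history of $i$. By the chain rule and Proposition~\ref{prop:weights}, every history $h$ of length $t$ satisfies
\[
\PR\big((X_1(i),\dots,X_t(i))=h\big)=\E\Lambda_h=\frac1{n(n-1)^{t-1}}.
\]
Hence walker $i$ performs a simple random walk on $K_n$.

\emph{Number of walkers.} LAC couples $k_0=B(a-5g)=(B-5)a$ walkers. By \eqref{eq:params}, $n-k_0\le11a\le11n/B$. Since $\lfloor y\rfloor\ge\frac{12}{13}y$ for $y\ge12$,
\[
n-k_0\le11\cdot26\cdot\frac{13}{12}\,(n\ell)^{2/3}<312\,(n\ell)^{2/3}.
\]
Deleting walkers preserves Definition~\ref{def:ac}, which proves the claim for $K_n$.

\emph{Loops.} Before each round after the first, toss one independent coin that shows heads with probability $1/n$. On heads, all walkers stay in place. On tails, they perform the next round of the coupling on $K_n$. Condition \eqref{eq:avoid} is preserved. Given its past, each walker now stays with probability $1/n$ and moves to each other vertex with probability $(1-1/n)/(n-1)=1/n$. This is a simple random walk on $K_n^*$.

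\emph{Stationarity.} For either graph, consider the laws on the compact space $([n]^k)^{\mathbb N}$ that satisfy Definition~\ref{def:ac}. They form a convex, weakly closed set. The time shift preserves this set, because the uniform distribution is stationary for the walk. Any weak limit point of the Ces\`aro averages of the shifts of our coupling is therefore a stationary avoidance coupling.

Finally, $\kappa(n)\le n$ holds trivially, so $\kappa(n)/n\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
The events $\{\xi_1(i)=1\}$ are disjoint, so $kp^*(k)\le1$. For the lower bound, put $n=k+\lceil313(k\log k)^{2/3}\rceil$. For all large $k$, Theorem~\ref{thm:main} gives an avoidance coupling of $k$ walkers on $K_n^*$. Set $\xi_t(i)=\ind\{X_t(i)=1\}$. Each sequence is i.i.d.\ Bernoulli$(1/n)$, and \eqref{eq:avoid} makes the required products vanish. Hence
\[
kp^*(k)\ge k/n=1-O\big(k^{-1/3}(\log k)^{2/3}\big).\qedhere
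\]
\end{proof}

\end{document}
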